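# Primphormer at Minimal Rank: Sharp Universal Approximation at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient graph Transformers often replace pairwise attention by a small global summary of the tokens. Primphormer (He et al., 2025) is one such model. It is a universal approximator when the dimension of this summary, its *rank*, is unrestricted. We determine how much rank is needed. On $N$ tokens in $\mathbb R^d$, Primphormer with positional encoding is universal if and only if the ranks of its layers add up to at least $(N-1)d$, whatever its depth. For permutation equivariant functions without positional encoding, the same total is necessary, and it is sufficient when $d\le2$. For $d\ge3$, two layers of total rank at most $(5d+2)N/3+2$ suffice, which improves on the leading term $2Nd$ given by injective multiset encoders. With message passing on a graph, we bound the threshold through pathwidth and minimum degree, and find it exactly for paths and cycles.

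## 1. Introduction

Graph Transformers let distant nodes exchange information, at a cost quadratic in the number $N$ of nodes. Many efficient variants avoid this cost by sending all global information through a shared vector. In Primphormer (He et al., 2025), this vector is a virtual node of dimension $s$, and the cost of a layer is linear in $N$ when $s$ is fixed.

He et al. (2025, Theorems 3.2 and 3.3) show that Primphormer approximates every continuous permutation equivariant function and, with a positional encoding (PE), every continuous sequence-to-sequence function. Neither statement restricts $s$. Both proofs simulate a Sumformer (Alberti et al., 2023), whose continuous construction uses $s=\binom{N+d}{d}-1$.

Later work gives better bounds for a single layer. Sums of $2n d+1$ features separate multisets of $n$ points (Amir et al., 2023; Dym & Gortler, 2025). A token can subtract its own features, so rank $2(N-1)d+1$ suffices. Syed et al. (2026) prove that one pooling layer needs dimension $(N-1)d$. Their argument uses the additive form of the pooled vector. This form is lost in the second layer, where each token's message can depend on the first summary. It is therefore natural to ask how much rank depth can save.

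**Our contributions.** With a PE, we show that depth saves nothing: the threshold for universality is exactly $(N-1)d$, however the rank is divided among the layers. One explicit quadratic function witnesses the lower bound, even against a summary that is an arbitrary continuous function of the whole input. Without a PE, we obtain the same threshold for $d\le2$. For large $d$, we lower the best known upper bound from about $2Nd$ to about $\frac53Nd$, using a second layer in which only tokens with an ambiguous output send a message. We also extend the bounds to models with message passing.

## 2. Methods

**Notations.** Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $\mathcal X=[0,1]^d$. An input is $X=[x_1,\dots,x_N]\in\mathcal X^N$. A target is a continuous map $f:\mathcal X^N\to\mathbb R^{d\times N}$ with columns $f_i$. It is *equivariant* if permuting the input columns permutes the output columns in the same way. We write $t_+=\max(t,0)$, $[a;b]$ for vertical stacking, and $\|\cdot\|_\infty$ for the largest absolute entry.

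For a graph $G$ on $[N]$, the set $\mathcal N_L(i)$ consists of the nodes within distance $L$ of $i$, including $i$. The graph $G^L$ joins distinct nodes at distance at most $L$.

### 2.1. Primphormer

For hidden states $H=[h_1,\dots,h_N]\in\mathbb R^{D\times N}$, the module of He et al. (2025) is

$$
\mathrm{Prim}(H)_i=W_c\,[\,f_HW_e\phi_q(h_i);\ f_HW_r\phi_k(h_i)\,],\qquad f_H=F+BH\mathbf 1_N\mathbf 1_{N_s}^\top .
$$

Here $B\in\mathbb R^{s\times D}$, and we call $s$ the rank. The feature maps are $\phi_q(h)=W_qh/\|W_qh\|_2$ and $\phi_k(h)=W_kh/\|W_kh\|_2$. We require the denominators to be nonzero on the states that occur. A model of depth $L$ computes

$$
H^0=\mathrm{FFN}_0(X+E),\qquad H^l=\mathrm{FFN}_l\big(H^{l-1}+\mathrm{Prim}_l(H^{l-1})\big),\qquad \mathcal T(X)=H^L. \tag{2.1}
$$

Each FFN is a token-wise ReLU network. The matrix $E$ is the PE, and $E=0$ in a model without PE. The *GPS version* on a graph $G$ (Rampášek et al., 2022) adds $\mathrm{UPD}_l\big(h_i,\sum_{j\sim i}\mathrm{MSG}_l(h_i,h_j)\big)$ to column $i$ inside $\mathrm{FFN}_l$, where UPD and MSG are ReLU networks.

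**Definition 2.1** (Universal profile). The *profile* of a model is its list of ranks $\mathbf s=(s_1,\dots,s_L)$, with $s_l\ge0$. Its *total rank* is $|\mathbf s|=\sum_l s_l$. A profile is *universal* for a class of targets if, for every $f$ in the class and every $\epsilon>0$, some model with that profile satisfies $\sup_X\|f(X)-\mathcal T(X)\|_\infty<\epsilon$.

The weights, hidden dimensions, FFN sizes and PE may all depend on $f$ and $\epsilon$.

### 2.2. Primphormer as a pooling scheme

Two lemmas describe what the model can communicate. The first is used for lower bounds.

**Lemma 2.2** (Summary). *The map $\tau(X)=(B_lH^{l-1}\mathbf 1_N)_{l\le L}\in\mathbb R^{|\mathbf s|}$ is continuous. The output $\mathcal T_i(X)$ is determined by $\tau(X)$ and $x_i$. In the GPS version it is determined by $\tau(X)$ and $(x_j)_{j\in\mathcal N_L(i)}$.*

A *pooling scheme* with profile $\mathbf s$ alternates continuous token-wise maps with $L$ pooling steps. Step $l$ appends to every token the sum, over all tokens, of $s_l$ designated coordinates. In the GPS version, it may also append the sum of designated coordinates over the neighbours.

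**Lemma 2.3** (Realization). *On a compact set of inputs, every pooling scheme is a uniform limit of models with the same profile.*

## 3. Theoretical Results

We state the results here and prove them in Appendix A.

### 3.1. Universal approximation with positional encoding

Our first theorem turns Theorem 3.3 of He et al. (2025) into a characterization.

**Theorem 3.1.** *For Primphormer with PE, of any depth and any profile $\mathbf s$, the following are equivalent:*

1. *$\mathbf s$ is universal for all targets;*
2. *$\mathbf s$ is universal for equivariant targets;*
3. *$|\mathbf s|\ge(N-1)d$.*

In particular, layers of rank $s\ge1$ become universal at depth exactly $\lceil(N-1)d/s\rceil$.

Sufficiency is linear algebra. Necessity is more delicate, because approximation can be cheaper than exact computation. Take $N=3$ and $d=1$, and ask token 2 for $x_1$ and token 3 for $x_2$. With $x_3$ fixed, an exact summary determines $x_2$ and then $x_1$, so it needs two coordinates. Yet the single number $x_2+\epsilon x_1$ gives accuracy $\epsilon$. The next lemma shows that no such saving is possible when the target squares a polynomial.

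**Lemma 3.2** (Squaring). *Let $V_1,\dots,V_N\subseteq[N]$ and $\kappa\ge1$. Let $p_1,\dots,p_\kappa$ and $q_1,\dots,q_\kappa$ be two lists of nodes, each without repetition, such that*

$$q_b\notin V_{p_a}\quad\text{whenever } b\le a. \tag{3.1}$$

*Put $k=\kappa d$, and stack $x_{q_1}-\frac12\mathbf 1,\dots,x_{q_\kappa}-\frac12\mathbf 1$ into $y=(y_0,\dots,y_{k-1})$. Define*

$$P_i(y)=\sum_{b+c=i}y_by_c,\qquad 0\le i<k.$$

*Let column $p_a$ of $Q(X)$ be the $a$-th block of $d$ entries of $P(y)$, and let the other columns be zero.*

*Suppose that $\tau:\mathcal X^N\to\mathbb R^m$ is continuous, that $m<k$, and that each $\mathcal T_i(X)$ is determined by $\tau(X)$ and $(x_j)_{j\in V_i}$. Then*

$$\sup_X\|Q(X)-\mathcal T(X)\|_\infty\ge 2^{-k-2}/\sqrt k .$$

The lemma assumes nothing about how $\tau$ is computed. It therefore also applies to inducing points and to the shared state of non-causal linear attention, with $m$ the total number of shared coordinates.

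### 3.2. Universal approximation without positional encoding

Our second theorem strengthens Theorem 3.2 of He et al. (2025).

**Theorem 3.3.** *Consider Primphormer without PE and the class of equivariant targets.*

1. *Every universal profile satisfies $|\mathbf s|\ge(N-1)d$.*
2. *If $d\le2$, every profile with $|\mathbf s|\ge(N-1)d$ is universal.*
3. *If $d\ge3$, the following two-layer profile is universal:*

$$s_1=Nd+1,\qquad s_2=\lfloor 2N(d+1)/3\rfloor+1 .$$

The total in part 3 is at most $(5d+2)N/3+2$. This is smaller than $2(N-1)d+1$ for all $d\ge3$ and $N\ge22$.

The construction does not try to recover the input. The first layer leaves finitely many candidate multisets. A token can be unsure of its output only if it belongs to two candidates, and inputs with $j$ such token values form a set of codimension at least $jd$. Thus either few tokens need a second message, or the input has few degrees of freedom. The two effects balance near $j=N/3$, which gives $s_2$.

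### 3.3. Universal approximation on graphs

Message passing gives each node more local information. Write $\deg_{\min}$ for minimum degree and $\mathrm{pw}$ for pathwidth. Recall that a path decomposition is a sequence of sets of nodes, called bags, in which each node occupies a nonempty interval of bags and each edge lies in some bag. The pathwidth is the least possible size of the largest bag, minus one.

**Theorem 3.4.** *Fix a graph $G$ on $[N]$. Consider the GPS version with PE and depth $L$, and the class of all targets. Every universal profile satisfies*

$$|\mathbf s|\ge\big(N-1-\mathrm{pw}(G^L)\big)d .$$

*Every profile with $|\mathbf s|\ge\big(N-1-\deg_{\min}(G^L)\big)d$ is universal.*

**Corollary 3.5.** *In this setting, the least total rank of a universal profile is*

- *$(N-1-L)d$ for a path, if $L\le N-1$;*
- *$(N-1-2L)d$ for a cycle, if $2L\le N-1$;*
- *$Nd-O(d\sqrt N)$ for planar graphs, when the depth and maximum degree are bounded.*

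## 4. Related Work

**Pooling dimension.** The study of sum pooling goes back to Zaheer et al. (2017). Segol & Lipman (2020) and Alberti et al. (2023) treat equivariant targets, Cai et al. (2023) relate virtual nodes to attention, and Siegel et al. (2026) give approximation rates. For $d\geq 3$, known injective encoders have dimension about $2Nd$, including the sorting encoders of Dym et al. (2025). Smaller dimensions appear in arguments that use discontinuous quantizers, such as the second proof of Alberti et al. and Appendix C.5 of He et al. These quantizers lie outside the continuous model (2.1).

The closest lower bounds are those of Wagstaff et al. (2022), for $d=1$, and Syed et al. (2026). Both concern one pooling layer and scalar invariant targets. The colliding inputs of Syed et al. share a token, so their proof also gives the necessity in Theorem 3.1 for $L=1$. We follow them in using the Borsuk–Ulam theorem and in labelling tokens by disjoint cubes. For stacked layers, Bhattacharyya (2026) proves communication lower bounds at finite precision. Our bounds allow exact real arithmetic.

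**Side information and superpositions.** The setting of Lemma 3.2 is a continuous analogue of the common bits model of Valiant (1977). Condition (3.1) and the Vandermonde code in Theorem 3.4 parallel the acyclic bound and the erasure-code scheme of index coding (Bar-Yossef et al., 2011). The generic dimension count in Theorem 3.3 follows the method of Dym & Gortler (2025). Its use of linear independence is a form of the closed-path criterion for linear superpositions (Ismailov, 2008).

## 5. Conclusion

With a PE, universality of Primphormer depends only on the total rank, and the threshold is $(N-1)d$. The same holds without a PE when $d\le2$.

Some questions remain open. Without a PE and for $d\ge3$, we do not determine the threshold: for large $N$ and $d$, our bounds place it between about $Nd$ and $\frac53Nd$. The two bounds of Theorem 3.4 can be far apart on expanders. Finally, we do not bound the size of the FFNs, and the error guaranteed by Lemma 3.2 is exponentially small in $k$.

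# Appendix

## A. Proofs of theoretical results

### A.1. Proof details of Lemmas 2.2 and 2.3

*Lemma 2.2.* Every operation in (2.1) is continuous on the states that occur, so $\tau$ is continuous. The matrix $f_H$ depends on $H$ only through $BH\mathbf 1_N$. By induction on $l$, the state $h_i^l$ is therefore determined by $\tau(X)$ and $x_i$. In the GPS version, the same induction uses $(x_j)_{j\in\mathcal N_l(i)}$ in place of $x_i$. ∎

*Lemma 2.3.* We adapt the choice of weights in He et al. (2025, Appendix C.4). Use a bias to keep the first hidden coordinate equal to 1, and let $W_q=W_k$ project onto it. Both feature maps then equal the first basis vector $e_1$. With $F=0$, $N_s=1$, $W_e=e_1^\top$ and $W_r=0$,

$$\mathrm{Prim}(H)_i=W_c[BH\mathbf 1_N;0].$$

Let $B$ select the designated coordinates, and let $W_c$ write their sum into coordinates kept at zero. This performs a pooling step exactly. Neighbour sums are also exact, because ReLU networks represent linear maps.

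Extend each token-wise map to the whole space by Tietze's theorem. ReLU networks approximate continuous maps uniformly on compact sets (Leshno et al., 1993). Apply this on compact neighbourhoods of the states that occur, keeping the constant coordinates exact. By uniform continuity, the finite compositions converge uniformly. ∎

### A.2. Proof details of Lemma 3.2

We construct a sphere of inputs on which every antipodal pair must have different summaries. Vectors in $\mathbb R^k$ are indexed by $0,\dots,k-1$, and entries outside this range are zero.

**Step 1: a moving cut.** For $z\in S^{k-1}$, put $t=\sum_i i z_i^2$ and

$$\tilde v_b=z_b\,(t+\tfrac12-b)_+,\qquad \tilde w_i=z_i\,(i-t+\tfrac12)_+ .$$

The number $t$ lies between the smallest and largest indices in the support of $z$. Hence $\tilde v$ is nonzero at the smallest, and $\tilde w$ is nonzero at the largest. The unit vectors $v=\tilde v/\|\tilde v\|_2$ and $w=\tilde w/\|\tilde w\|_2$ are continuous odd functions of $z$. If $v_bw_i\ne0$, then $b<t+\frac12<i+1$. Thus

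$$v_bw_i\neq0\ \Longrightarrow\ b\le i. \tag{A1}$$

**Step 2: an even centre.** Define $g_c=\sum_b v_bw_{b+c}$ for $0\le c<k$. The vector $g$ is a continuous even function of $z$. Identify vectors with polynomials in $\lambda$. By (A1),

$$g(\lambda)=w(\lambda)\,v(1/\lambda).$$

The Mahler measure $\mathfrak m(u)=\exp\int_0^1\log|u(e^{2\pi\mathrm i\theta})|\,d\theta$ is multiplicative. If the largest and smallest exponents of a nonzero Laurent polynomial $u$ differ by $r$, then $2^{-r}\|u\|_2\le\mathfrak m(u)\le\|u\|_2$ (Mahler, 1960). By (A1), these differences for $v$ and $w$ add up to at most $k-1$. Therefore

$$\|g\|_2\ge\mathfrak m(v)\,\mathfrak m(w)\ge2^{-(k-1)}. \tag{A2}$$

Set

$$y(z)=\tfrac14\big(g/\|g\|_2+v\big)\in[-\tfrac12,\tfrac12]^k .$$

Let $X(z)$ be the input whose stacked vector is $y(z)$ and whose remaining tokens equal $\frac12\mathbf 1$.

**Step 3: a collision.** Since $m\le k-1$, the Borsuk–Ulam theorem gives $z$ with $\tau(X(z))=\tau(X(-z))$. We have

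$$y(z)-y(-z)=\frac v2,\qquad y(z)+y(-z)=\frac{g}{2\|g\|_2}.$$

Factoring a difference of squares gives

$$\Delta_i:=P_i(y(z))-P_i(y(-z))=\frac1{4\|g\|_2}\sum_{b+c=i}v_bg_c .$$

Together with (A2), this yields

$$\sum_iw_i\Delta_i=\frac{1}{4\|g\|_2}\sum_cg_c\sum_bv_bw_{b+c}=\frac{\|g\|_2}{4}\ge2^{-k-1}.$$

As $\|w\|_1\le\sqrt k$, some $i$ has $w_i\ne0$ and $|\Delta_i|\ge2^{-k-1}/\sqrt k$. Suppose that $i$ lies in block $a$.

By (A1), the inputs $X(z)$ and $X(-z)$ differ only in tokens among $q_1,\dots,q_a$. By (3.1), none of these lies in $V_{p_a}$. Hence $\mathcal T_{p_a}$ has the same value on both inputs, while one entry of $Q_{p_a}$ changes by $|\Delta_i|$. The error on one of the two inputs is at least $|\Delta_i|/2$. ∎

### A.3. Proof details of Theorem 3.1

The implication (1) ⇒ (2) is immediate.

**(3) ⇒ (1).** Let column $i$ of $E$ be $2i\mathbf 1$. The shifted tokens lie in disjoint cubes, so a continuous token-wise map can read both $i$ and $x_i$. The vector $(x_j-x_N)_{j<N}$ has $(N-1)d$ coordinates and is a sum of token-wise terms. Pool its coordinates in groups of at most $s_l$. Each token then recovers $x_N$ from its own value, and hence recovers $X$. The last token-wise map outputs $f_i(X)$. Now apply Lemma 2.3.

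**(2) ⇒ (3).** In Lemma 3.2, take $V_i=\{i\}$, $\kappa=N-1$, $p_a=a+1$ and $q_b=b$. Condition (3.1) holds. Let $Q$ be the resulting target.

Choose disjoint closed cubes $I_1,\dots,I_N\subset\mathcal X$ and affine bijections $\alpha_i:\mathcal X\to I_i$. Write $\alpha(X)=[\alpha_1(x_1),\dots,\alpha_N(x_N)]$. Define $f(\alpha(X))=Q(X)$, and extend $f$ by equivariance to the $N!$ disjoint permuted copies of $\prod_iI_i$. Extend it continuously to $\mathcal X^N$, and replace it by $\frac1{N!}\sum_\pi\pi^{-1}f(\pi X)$. The result is an equivariant target with $f\circ\alpha=Q$.

Let $\mathcal T$ be a model with $|\mathbf s|<(N-1)d$. By Lemma 2.2, the maps $\mathcal T\circ\alpha$ and $\tau\circ\alpha$ satisfy the hypotheses of Lemma 3.2. The error of $\mathcal T$ on $f$ is therefore at least a positive constant depending only on $N$ and $d$. ∎

### A.4. Proof details of Theorem 3.3

Part 1 follows from Theorem 3.1, since $E=0$ is an admissible PE. For the other parts we need two standard tools.

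**Lemma A.1** (Gluing). *Let $\mathcal K$ be a compact metric space, and let $T:\mathcal K\to\mathbb R^q$ and $g:\mathcal K\to\mathbb R^r$ be continuous. Let $\mathcal H$ be a family of continuous maps $\mathcal K\to\mathbb R^r$. Suppose that for each fibre of $T$, some $h\in\mathcal H$ satisfies $\|g-h\|_\infty<\eta$ on that fibre. Then there are finitely many $h_a\in\mathcal H$ and continuous $\lambda_a:\mathbb R^q\to\mathbb R$ such that*

$$\Big\|g-\sum_a(\lambda_a\circ T)\,h_a\Big\|_\infty<\eta\quad\text{on }\mathcal K .$$

*Proof.* The open sets $\mathbb R^q\setminus T(\{\|g-h\|_\infty\ge\eta\})$, for $h\in\mathcal H$, cover $T(\mathcal K)$. Take a partition of unity on $T(\mathcal K)$ subordinate to a finite subcover, and extend its members continuously. ∎

**Lemma A.2** (Generic equations). *Let $\mathcal P$ be a semialgebraic set and $W$ a finite-dimensional real vector space. Let $\Lambda_p:W\to\mathbb R^r$ be surjective linear maps depending semialgebraically on $p\in\mathcal P$. For almost every $\xi\in W$,*

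$$\dim\{p:\Lambda_p\xi=0\}\le\dim\mathcal P-r,$$

*where a negative bound means that the set is empty.*

*Proof.* The set $\{(p,\xi):\Lambda_p\xi=0\}$ has dimension at most $\dim\mathcal P+\dim W-r$. Project it to $W$. For a semialgebraic map from a set $Z$ to $W$, almost every fibre has dimension at most $\dim Z-\dim W$. Both dimension statements follow from Hardt's triviality theorem (Bochnak et al., 1998, §§2.8 and 9.3). ∎

**Proof of part 2.** Identify $\mathbb R^d$ with $\mathbb R$ or $\mathbb C$. Pool the $(N-1)d$ real coordinates of

$$\Phi(X)=\sum_i(x_i,x_i^2,\dots,x_i^{N-1})$$

over the available layers. The pair $(x_1,\Phi(X))$ determines the first $N-1$ power sums of the other tokens. By Newton's identities it determines their multiset, and hence $f_1(X)$. Lemma A.1, with $\mathcal H$ the constant maps, gives a continuous $\psi$ with $\|f_1(X)-\psi(x_1,\Phi(X))\|_\infty<\epsilon$. By equivariance, the same $\psi$ works for every token. Now apply Lemma 2.3. ∎

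**Proof of part 3.** By the Stone–Weierstrass theorem and averaging over permutations, we may assume that $f$ is an equivariant polynomial. Put $n=Nd$, so that $s_1=n+1$.

Identify an input, up to order, with the measure $\mu=\sum_i\delta_{x_i}$. Equivariance gives equal outputs to equal tokens. We can therefore write $f(x;\mu)$ for the output at a point $x$ of the support. Let $\Pi$ be the space of real polynomials on $\mathbb R^d$ of degree at most $(n+2)N$. Its members take arbitrary values at any $(n+2)N$ distinct points.

**Step 1: the first layer.** A *pattern* is an $R\times K$ matrix $M$ of nonnegative integers with all column sums equal to $N$, no zero row, and $K\le n+2$. Then $R\le KN$, so there are finitely many patterns. A pattern and distinct points $u_1,\dots,u_R\in\mathcal X$ define $K$ measures $\mu_a=\sum_\nu M_{\nu a}\delta_{u_\nu}$.

For $\xi\in\Pi^{n+1}$, put $\Phi(X)=\sum_i\xi(x_i)$. Let $Z_M$ be the set of tuples $(u_\nu)$ of distinct points for which $\Phi(\mu_1)=\dots=\Phi(\mu_K)$.

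The columns of $M$ have the same nonzero sum, so their differences span a space of dimension $\operatorname{rank}M-1$. By interpolation, a given tuple belongs to $Z_M$ exactly when $\xi$ satisfies $(\operatorname{rank}M-1)(n+1)$ independent linear conditions. By Lemma A.2, we can fix $\xi$ such that every pattern satisfies

$$\dim Z_M\le Rd-(\operatorname{rank}M-1)(n+1). \tag{A3}$$

We claim that *the distinct measures in each fibre of $\Phi$ are linearly independent, and there are at most $n+1$ of them.*

For $n+2$ independent measures, the right side of (A3) is at most $(n+2)n-(n+1)^2=-1$. So each fibre spans a space of dimension at most $n+1$.

A minimal dependent family in a fibre therefore has $K\le n+2$ members and rank $K-1$. All coefficients of its linear relation are nonzero, and they sum to zero because the masses are equal. In particular $K\ge3$.

- If $K=3$, one measure is a proper convex combination of the other two, so its support contains theirs. Thus $R\le N$, and the right side of (A3) is at most $-1$.
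- If $K\ge4$, the relation forces each point to lie in at least two supports. Thus $R\le KN/2$, and the right side of (A3) is at most $Kn/2-(K-2)(n+1)<0$.

Both cases are impossible, which proves the claim.

Call a row of a pattern *shared* if it has at least two nonzero entries. If there are $j$ shared rows, counting nonzero entries gives $R+j\le KN$. For a pattern with independent columns, (A3) then gives

$$\dim Z_M\le(KN-j)d-(K-1)(n+1)\le(N-j)d. \tag{A4}$$

**Step 2: a code for shared tokens.** Fix a pattern $M$ with independent columns and $j\ge1$ shared rows, and fix two of its columns $a,b$. Let $\mathcal P_{M,a,b}$ be the set of all tuples $(u_\nu,r_\nu)_{\nu\text{ shared}}$ obtained as follows. Take $u\in Z_M$ and real numbers $\alpha_\nu,\beta_\nu$, and set

$$r_\nu=\alpha_\nu\,[1;f(u_\nu;\mu_a)]-\beta_\nu\,[1;f(u_\nu;\mu_b)]\in\mathbb R^{d+1}. \tag{A5}$$

A term is omitted if $u_\nu$ is outside the support of its measure. Keep only the tuples in which some $r_\nu$ is nonzero.

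This semialgebraic set lies in $\mathbb R^{(2d+1)j}$. It also lies in a polynomial image of $Z_M\times\mathbb R^{2j}$. By (A4),

$$\dim\mathcal P_{M,a,b}\le\min\{(2d+1)j,\ Nd-(d-2)j\}\le\tfrac23N(d+1)<s_2 .$$

The middle inequality uses the first term when $j\le N/3$ and the second when $j\ge N/3$.

For each tuple in this set, the linear map $C\mapsto\sum_\nu C(u_\nu)r_\nu$ from $\Pi^{s_2\times(d+1)}$ to $\mathbb R^{s_2}$ is onto, by interpolation. By Lemma A.2, we can fix $C$ such that

$$\sum_{\nu\text{ shared}}C(u_\nu)\,r_\nu\ne0\quad\text{on every }\mathcal P_{M,a,b}. \tag{A6}$$

**Step 3: separating conflicts.** Fix $\epsilon>0$. Call $(X,X',i)$ a *conflict* if

$$\Phi(X)=\Phi(X'),\qquad x_i=x_i',\qquad\|f_i(X)-f_i(X')\|_\infty\ge\epsilon .$$

The conflicts form a compact set. So does $S_i=\{X:(X,X',i)\text{ is a conflict for some }X'\}$. If $X\in S_i$, then $x_i$ lies in the supports of two distinct measures in the fibre of $X$.

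For $\rho>0$, define

$$\omega_i^\rho(X)=\big(1-\operatorname{dist}(X,S_i)/\rho\big)_+,\qquad \Gamma_\rho(X)=\sum_i\omega_i^\rho(X)\,C(x_i)\,[1;f_i(X)].$$

The distance is Euclidean, and $\omega_i^\rho=0$ if $S_i$ is empty. The map $\Gamma_\rho$ is continuous and permutation invariant.

We claim that for some $\rho$, every conflict satisfies $\Gamma_\rho(X)\ne\Gamma_\rho(X')$. If not, take $\rho_t\to0$ and conflicts $(X_t,X_t',i_t)$ with $\Gamma_{\rho_t}(X_t)=\Gamma_{\rho_t}(X_t')$. Along a subsequence, $i_t=i$ is constant, the triples converge to a conflict $(X,X',i)$, and for every $h\in[N]$ the weights converge:

$$\omega_h^{\rho_t}(X_t)\to\omega_h,\qquad \omega_h^{\rho_t}(X_t')\to\omega_h' .$$

We have $\omega_i=1$. Since $S_h$ is closed, $\omega_h>0$ implies $X\in S_h$, and $\omega_h'>0$ implies $X'\in S_h$.

Let $M$ be the pattern of the entire fibre containing $X$ and $X'$, and let $\mu_a,\mu_b$ be their measures. By Step 1, its columns are independent. Every token with a positive limiting weight corresponds to a shared row. Passing to the limit and grouping equal tokens gives

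$$\sum_{\nu\text{ shared}}C(u_\nu)r_\nu=0,$$

where $r_\nu$ is given by (A5) with $\alpha_\nu=\sum_{h:\,x_h=u_\nu}\omega_h$ and $\beta_\nu=\sum_{h:\,x'_h=u_\nu}\omega'_h$.

At $u_\nu=x_i$ we have $\alpha_\nu\ge1$. If this $r_\nu$ were zero, its first coordinate would give $\alpha_\nu=\beta_\nu$, and the others would give $f_i(X)=f_i(X')$. Hence $r_\nu\ne0$, which contradicts (A6) and proves the claim.

Fix such a $\rho$. By compactness, there is $\eta>0$ with $\|\Gamma_\rho(X)-\Gamma_\rho(X')\|_\infty\ge2\eta$ on all conflicts.

**Step 4: the second layer and the output.** The measures $\mu_1,\dots,\mu_K$ in a fibre of $\Phi$ are linearly independent. So there is a polynomial map $\theta:\mathbb R^d\to\mathbb R^{s_2}$ with $\int\theta\,d\mu_a=\Gamma_\rho(\mu_a)$ for all $a$.

Apply Lemma A.1 with $T=\Phi$, $g=\Gamma_\rho$, and $\mathcal H$ the family of maps $X\mapsto\sum_i\theta(x_i)$. It gives a continuous function $\chi(x,\zeta)=\sum_a\lambda_a(\zeta)\theta_a(x)$ such that

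$$\Psi(X)=\sum_i\chi(x_i,\Phi(X))$$

satisfies $\|\Psi-\Gamma_\rho\|_\infty<\eta$. Hence $\Psi(X)\ne\Psi(X')$ on every conflict.

Consequently, any two inputs in one fibre of $X\mapsto(x_1,\Phi(X),\Psi(X))$ satisfy $\|f_1(X)-f_1(X')\|_\infty<\epsilon$. Lemma A.1, with constant maps, gives a continuous $\psi$ such that

$$\|f_1(X)-\psi(x_1,\Phi(X),\Psi(X))\|_\infty<\epsilon\quad\text{for all }X .$$

Since $\Phi$ and $\Psi$ are invariant, the same $\psi$ works for every token. This is a pooling scheme with profile $(s_1,s_2)$, and Lemma 2.3 completes the proof. ∎

### A.5. Proof details of Theorem 3.4

**Necessity.** Let $\ell=\mathrm{pw}(G^L)$ and $\kappa=N-1-\ell$. We may assume $\kappa\ge1$. Take a path decomposition of $G^L$ with bags of size at most $\ell+1$. Order the nodes as $r_1,\dots,r_N$ by the last bag containing them, and put $U_a=\bigcup_{h\le a}\mathcal N_L(r_h)$.

Let $u\in U_a\setminus\{r_1,\dots,r_a\}$. It shares a bag with some $r_h$ with $h\le a$, so its interval of bags starts no later than the last bag of $r_a$. By the choice of order, the interval ends no earlier. Thus $u$ lies in that bag together with $r_a$, and $|U_a|\le a+\ell$.

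The sets $U_a$ are nested, so we can list the nodes as $u_1,\dots,u_N$ with each $U_a$ an initial segment. For $a,b\in[\kappa]$, put $p_a=r_{\kappa+1-a}$ and $q_b=u_{N+1-b}$. Then

$$\mathcal N_L(p_a)\subseteq U_{\kappa+1-a}\subseteq\{u_1,\dots,u_{N-a}\}.$$

Hence (3.1) holds with $V_i=\mathcal N_L(i)$. By Lemmas 2.2 and 3.2, no profile with $|\mathbf s|<\kappa d$ is universal.

**Sufficiency.** Let $\kappa=N-1-\deg_{\min}(G^L)$, and use the PE from A.3. Over the $L$ layers, pool the $\kappa d$ coordinates of the vectors $\sum_jj^cx_j$, for $0\le c<\kappa$.

In parallel, let node $i$ store $e_i\otimes x_i\in\mathbb R^{Nd}$, and in each layer add the vectors stored by its neighbours. Let $A$ be the adjacency matrix. After $L$ layers, block $j$ at node $i$ equals $((I+A)^L)_{ij}\,x_j$. This known coefficient is positive for $j\in\mathcal N_L(i)$, so node $i$ recovers those tokens.

At most $\kappa$ tokens remain unknown. The pooled sums determine them through a Vandermonde system of full column rank. Each node can thus compute $X$, and then $f_i(X)$, continuously. Now apply Lemma 2.3. ∎

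### A.6. Proof details of Corollary 3.5

For a path, $\deg_{\min}(G^L)=L$, and bags of $L+1$ consecutive nodes give $\mathrm{pw}(G^L)\le L$.

For a cycle, $\deg_{\min}(G^L)=2L$. Deleting $L$ consecutive nodes from $G^L$ leaves the $L$-th power of a path. Adding these nodes to every bag gives $\mathrm{pw}(G^L)\le2L$. In both cases the two bounds of Theorem 3.4 agree.

Planar graphs on $N$ nodes have pathwidth $O(\sqrt N)$ (Bodlaender, 1998). Replace each bag by the union of the sets $\mathcal N_L(i)$ over its nodes. A node $u$ now lies in exactly those bags that previously met the connected set $\mathcal N_L(u)$, and these form an interval. Every edge of $G^L$ is covered. Bag sizes grow by a factor that depends only on $L$ and the maximum degree. Thus $\mathrm{pw}(G^L)=O(\sqrt N)$, and Theorem 3.4 gives the claim. ∎
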